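\documentclass[11pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\Cml}{C^{\mathrm{ml}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}

\title{Multishot Capacity of Diamond-Type Networks\\ with Memoryless Nodes and a Static Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using a network several times can increase its capacity against a restricted adversary that stays on the same edges. We ask how much of this gain survives when the intermediate nodes remember nothing from one round to the next and the adversary may stay idle in any round. For every alphabet size $q$ and every number $i$ of rounds, we prove that the Diamond Network and the Butterfly Network then carry exactly $\max_k\binom{i}{k}(q-1)^{i-k}$ messages. Their capacity therefore still tends to the cut-set bound. In contrast, for the generalizations $\fA_t$ and $\fE_t$ of the Diamond Network with $t\ge2$ attacked edges, memoryless nodes cannot approach the cut-set bound over any fixed alphabet. We compute the limiting capacity of $\fE_t$ exactly when $q=2$ and $t\neq4$, and when $q$ is odd and $t\le3$. For each fixed $t$, we determine its loss asymptotically as $q\to\infty$. Nodes with $\lfloor t/2\rfloor+1$ states remove this loss entirely.
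\end{abstract}

\section{Introduction}

In network coding~\cite{ACLY}, intermediate nodes compute functions of the symbols they receive. If an adversary can attack only a prescribed set of edges, the Singleton Cut-Set Bound of~\cite{RK} need not be attained in a single use of the network. The smallest example is the Diamond Network $\mD$, which carries $q-1$ messages over an alphabet of size $q$, while the bound allows $q$; see~\cite{BKR22}. Five families of related networks were introduced in~\cite{BKR23} and studied further in~\cite{Kurz,HKKR}. In particular, Hojny, K{\i}l{\i}\c{c}, Kurz and Ravagnani~\cite{HKKR} computed the one-shot capacity of Family $\fE_t$, whose first member is $\mD$.

Cotardo, Matthews, Ravagnani and Shapiro~\cite{CMRS23,CMRS25} considered $i$ uses of these networks. In their Scenario A.1 the adversary is \emph{static}: it keeps the same edges in all rounds. They found that $\mD$ and the Butterfly Network $\mB$ then carry $q^i-1$ messages, rather than $(q-1)^i$, and that the capacity of $\fE_t$ tends to $1$.

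The scheme for $\mD$ reserves one vector of length $i$ as an alarm. In~\cite[Proposition~III.1]{CMRS23} the alarm is produced symbol by symbol, under the assumption that the adversary changes the attacked symbol in every round. If the adversary may stay idle, the node must see all $i$ rounds before it knows whether to send the first symbol of the alarm. The nodes of the one-shot model, however, have neither memory nor delay. This raises a question that, to our knowledge, has not been studied: \emph{does the multishot gain come from using the network many times, or from giving memory to its nodes?}

In this paper, we show that the answer depends on the network. Throughout, the adversary is static and may stay idle. The source and the terminals code across rounds, and each intermediate node sees only the symbols of the current round, although its function may vary with the round. We write $\Cml$ for the limit of the resulting $i$-shot capacity.
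\begin{itemize}
\item For all $q$ and $i$, the largest code for $\mD$ or $\mB$ has size $\max_k\binom ik(q-1)^{i-k}$. Hence $\Cml=1$, and the gain first appears at $i=q$ (Theorems~\ref{diamond} and~\ref{butterfly}).
\item For all $t\ge2$ and all $q$, the value of $\Cml$ for $\fE_t$ and for $\fA_t$ is strictly below the cut-set bound (Theorems~\ref{E} and~\ref{A}).
\item For $\fE_t$ we have $\Cml=\log_q\frac{q+1}{2}$ if $t\in\{2,3\}$ and $q$ is odd, and $\Cml=2/(t+1)$ if $q=2$ and $t\notin\{2,4\}$. For fixed $t$ and $q\to\infty$, memory is worth $\log_2(\lfloor t/2\rfloor+1)+o(1)$ bits per round (Theorem~\ref{E} and Proposition~\ref{counter}).
\end{itemize}

Once the node functions are fixed, a static adversary defines a compound channel. Nayak and Rose~\cite{NR} expressed the zero-error capacity of such a channel through the Sperner capacities of Gargano, K\"orner and Vaccaro~\cite{GKV}. That expression involves a limit, and our problem also requires an optimization over all node functions. Our upper bounds use the rank method of~\cite{Haemers,CFGLS,Blokhuis,Alon} and Lubell's random chain~\cite{Lubell}. Our constructions combine the majority-and-count nodes of~\cite{HKKR} with the classical use of constant-weight codes to detect asymmetric errors~\cite{Freiman}.

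Section~\ref{sec:ex} gives an example and Section~\ref{sec:model} sets up the model. Section~\ref{sec:D} treats $\mD$ and $\mB$, and Section~\ref{sec:fam} treats the two families. Section~\ref{sec:concl} lists what remains open. One case analysis is placed in Appendix~\ref{app}.

\section{Motivating Example}\label{sec:ex}

In $\mD$, the source has one edge $e_1$ to a node $V_1$ and two edges $e_2,e_3$ to a node $V_2$. Each of these nodes has one edge to the terminal. The adversary controls one of $e_1,e_2,e_3$. Over the binary alphabet, a single use of $\mD$ conveys no information.

Now use $\mD$ twice. The source sends the same word on its three edges, $V_1$ forwards, and $V_2$ outputs the product of its two input bits. The code $\{01,10,11\}$ of size $2^2-1$ fails. Indeed, the terminal can receive $11$ from $V_1$ and $01$ from $V_2$ either because $01$ was sent and $e_1$ was attacked, or because $11$ was sent and $e_2$ was attacked in the first round only.

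The code $\{01,10\}$ works. An attack on $e_2$ or $e_3$ can only turn ones into zeros at the output of $V_2$. The terminal trusts $V_2$ if its word has the right weight, and trusts $V_1$ otherwise. In $i$ rounds, the same idea transmits $\binom{i}{\lfloor i/2\rfloor}$ messages. Theorem~\ref{diamond} shows that no other choice of code and memoryless node functions does better.

\section{Memoryless Network Decoding}\label{sec:model}

Let $\mA=\{0,\dots,q-1\}$ with $q\ge2$, and write $[m]=\{1,\dots,m\}$. A network $\mN$ is a finite acyclic directed multigraph with a source $S$ and a set of terminals. Each edge carries one symbol per round. A \textbf{network code} assigns a function $\mA^{\deg^-(V)}\to\mA^{\deg^+(V)}$ to each intermediate node $V$. The adversary controls at most $t$ edges from a set $\mU$.

\begin{definition}
A \textbf{memoryless scheme} for $i$ rounds consists of one network code for each round and an outer code $C\subseteq(\mA^{\deg^+(S)})^i$. To send $x\in C$, the source emits $x_j$ in round $j$. The adversary, who knows $x$, selects a single set $W\subseteq\mU$ with $|W|\le t$. In every round it places arbitrary symbols, possibly the correct ones, on the edges of $W$. The scheme is \textbf{unambiguous} if no terminal can receive the same sequence from two different codewords. We let $M_i(\mN,q)$ be the largest $|C|$ in an unambiguous memoryless scheme, and
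\[
\Cml(\mN,q)=\lim_{i\to\infty}\frac{\log_qM_i(\mN,q)}{i}.
\]
\end{definition}

The limit exists because $M_{i+i'}\ge M_iM_{i'}$. Nodes that process all $i$ rounds at once correspond to one use of $\mN$ over $\mA^i$, and so support $M_1(\mN,q^i)$ messages.

The simple $2$-level network $([a_1,\dots,a_n],[b_1,\dots,b_n])$ has one terminal and intermediate nodes $V_1,\dots,V_n$. The node $V_k$ has $a_k$ edges from the source and $b_k$ edges to the terminal, and $\mU$ is the set of source edges. We study
\[
\fE_t=([t,t+1],[1,1])\qquad\text{and}\qquad\fA_t=([t,2t],[t,t]),
\]
each with $t$ attacked edges. Their Singleton Cut-Set Bounds are $1$ and $t$, respectively~\cite{BKR23}, and $\fE_1=\fA_1=\mD$.

We first reduce the problem to a single node. For $g:\mA^m\to Y$, $u\in\mA^m$ and $W\subseteq[m]$, put
\[
g(u;W)=\{g(v): v\text{ agrees with }u\text{ outside }W\}.
\]

\begin{definition}
Let $g_1,\dots,g_i:\mA^m\to Y$. A list of words in $(\mA^m)^i$ is \textbf{$e$-robust} for these functions if, for any two of its members $x,y$ and all $W,W'\subseteq[m]$ with $|W|+|W'|\le e$, there is a round $j$ with $g_j(x_j;W)\cap g_j(y_j;W')=\emptyset$. The members of such a list are distinct, so we also call it a code.
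\end{definition}

\begin{lemma}\label{reduction}
Consider a memoryless scheme for a simple $2$-level network with $a$ source edges. For a node $V$, let $C_V$ list the restrictions of the codewords to the edges entering $V$.
\begin{enumerate}
\item Let $e=2t-a+\deg^-(V)$ and suppose $0\le e\le t$. If the scheme is unambiguous, then $C_V$ is $e$-robust for the functions of $V$.
\item If $a=2t+1$ and $C_V$ is $(\deg^-(V)-1)$-robust for every $V$, then the scheme is unambiguous.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that robustness fails for $x,y,W,W'$. There are $2t-e$ source edges not entering $V$. Split them into sets $P,P'$ with $|P|\le t-|W|$ and $|P'|\le t-|W'|$. When $x$ is sent, the adversary writes the symbols of $y$ on $P$. When $y$ is sent, it writes those of $x$ on $P'$. All nodes other than $V$ then see the same input in both cases. Using $W$ and $W'$, the adversary also makes the outputs of $V$ agree in every round.

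(2) Two attacked sets have total size at most $2t<a$. Hence their intersections with the edges entering some node $V$ have total size at most $\deg^-(V)-1$. The output of this node distinguishes the two codewords.
\end{proof}

The following language is convenient for the robustness conditions with $W=\emptyset$.

\begin{definition}
A \textbf{marked system} over a finite set $Y$ is a nonempty finite set $Z$ in which each $z$ has a label $\lambda(z)\in Y$ and a set $R(z)\subseteq Y$ containing $\lambda(z)$. Its \textbf{rank} $\rk Z$ is the least rank of a real $Z\times Z$ matrix $M$ that has nonzero diagonal entries and satisfies $M(w,z)=0$ whenever $\lambda(z)\notin R(w)$. A subset $C$ of a product $Z^1\times\dots\times Z^i$ of marked systems is \textbf{separated} if, for every ordered pair of distinct $x,y\in C$, there is a $j$ with $\lambda(x_j)\notin R(y_j)$.
\end{definition}

The next lemma is the rank method mentioned in the introduction. Part (1) is a form of Alon's bound~\cite{Alon}.

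\begin{lemma}\label{rank}
Let $Z$ be a marked system over $Y$.
\begin{enumerate}
\item If $|R(z)|\ge\ell$ for all $z$, then $\rk Z\le|Y|-\ell+1$.
\item If there is a nonempty $Y'\subseteq Y$ that no $R(z)$ meets in exactly one point, then $\rk Z\le|Y|-1$.
\end{enumerate}
Moreover, a separated set $C\subseteq Z^1\times\dots\times Z^i$ satisfies $|C|\le\prod_j\rk Z^j$.
\end{lemma}

\begin{proof}
In both parts we take $M(w,z)=f_w(\lambda(z))$ for suitable $f_w:Y\to\mathbb R$. For (1), identify $Y$ with a set of real numbers and let $f_w(X)=\prod_{b\in Y\setminus R(w)}(X-b)$, a polynomial of degree at most $|Y|-\ell$. For (2), let $f_w=\mathbf 1_{\{\lambda(w)\}}$ if $\lambda(w)\notin Y'$. Otherwise let $f_w=\mathbf 1_{\{\lambda(w)\}}-\mathbf 1_{\{b\}}$, where $b$ is another point of $R(w)\cap Y'$. All these functions have sum zero on $Y'$.

For the last claim, take a matrix of minimum rank for each $Z^j$. The restriction of their tensor product to $C\times C$ is diagonal and invertible.
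\end{proof}

Our main construction is the following. For $K\ge1$, with the convention $0^0=1$, let
\[
S_K(i)=\max_{0\le k\le i}\binom ik(K-1)^{i-k}\ \ge\ \frac{K^i}{i+1}.
\]
Let $\Gamma_K(i)$ be the set of words in $\{0,\dots,K-1\}^i$ with exactly $k$ zeros, for a fixed maximizing $k$. It has $S_K(i)$ elements. Since all its words have supports of the same size,
\begin{equation}\label{anti}
\text{for distinct }c,c'\in\Gamma_K(i)\text{ there is a }j\text{ with }c_j\ne0\text{ and }c'_j\ne c_j.
\end{equation}
To \emph{repeat} a word $c$ means to send $c_j$ on all edges in round $j$.

\begin{proposition}\label{construction}
Let $K\le q$ and $|Y|\ge1+\lceil m/2\rceil(K-1)$. There is a function $g:\mA^m\to Y$ such that, when $g$ is used in every round, the repeated words of $\Gamma_K(i)$ form an $(m-1)$-robust code.
\end{proposition}

\begin{proof}
If some $b\in\{1,\dots,K-1\}$ occupies exactly $m-h$ coordinates of $u$, with $h<m/2$, let $g(u)=(b,h)$. Otherwise let $g(u)=0$. This uses at most $1+\lceil m/2\rceil(K-1)$ values.

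Let $c\neq c'$ and $|W|+|W'|\le m-1$. By symmetry we may assume $d:=|W|\le|W'|$, so that $d<m/2$. Choose $j$ as in~\eqref{anti}. If $c$ is sent and $W$ is attacked, the output in round $j$ is $(c_j,h)$ with $h\le d$. If $c'$ is sent and $W'$ is attacked, at least $d+1$ inputs equal $c'_j\ne c_j$, so such an output is impossible.
\end{proof}

\section{Memoryless Capacity of the Diamond and Butterfly Networks}\label{sec:D}

In this section, we prove that $M_i(\mD,q)=M_i(\mB,q)=S_q(i)$. The upper bound has to allow a different function in each round. We handle this by assigning weights to the inputs of each round separately. Put $\eps=1/(q-1)$.

\subsection{A Weighted Sperner Bound}

\begin{definition}
A \textbf{step} in a marked system $Z$ is a pair $(H,L)$ of subsets of $Z$ such that $\lambda(z)\in R(w)$ for all $(w,z)\in(H\times H)\cup(H\times L)\cup(L\times L)$. A \textbf{chain weight} is a function of the form
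\[
\omega(z)=\sum_k\mu_k\max\{\mathbf 1_{H_k}(z),\ \eps\mathbf 1_{L_k}(z)\},
\]
where the $(H_k,L_k)$ are steps and the \textbf{masses} $\mu_k\ge0$ have sum at most $q-1$. A function on $Z$ is \textbf{admissible} if it is a chain weight or the constant $(q-1)/\rk Z$.
\end{definition}

Write $Z_b$ for the set of elements with label $b$. If $Y=\mA$ and all sets $R(z)$ contain a common symbol $\star$, then the steps $(Z_b,Z_\star)$ for $b\ne\star$, each of mass $1$, show that the constant $1$ is a chain weight.

\begin{lemma}\label{lym}
Let $C\subseteq Z^1\times\dots\times Z^i$ be separated, let $J\subseteq[i]$, and let $\omega_j$ be a chain weight on $Z^j$ for each $j\in J$. Then
\begin{equation}\label{lym1}
\sum_{x\in C}\ \prod_{j\in J}\omega_j(x_j)\le S_q(|J|)\prod_{j\notin J}\rk Z^j.
\end{equation}
Consequently, if $\omega_1,\dots,\omega_i$ are admissible, then $\sum_{x\in C}\prod_{j=1}^i\omega_j(x_j)\le S_q(i)$.
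\end{lemma}

\begin{proof}
Independently for each $j\in J$, choose a step $(H^j,L^j)$ from those defining $\omega_j$. A step of mass $\mu$ is chosen with probability $\eps\mu$, and $(\emptyset,\emptyset)$ is chosen with the remaining probability. Independently of this, choose a maximal chain of subsets of $J$ uniformly at random. Call $x\in C$ \emph{caught} if $x_j\in H^j\cup L^j$ for all $j\in J$ and the set $\Lambda(x)=\{j\in J:x_j\notin H^j\}$ lies on the chain.

Order the caught words by increasing $|\Lambda(x)|$. If $y$ precedes $x$, then $\Lambda(y)\subseteq\Lambda(x)$, and the definition of a step gives $\lambda(x_j)\in R(y_j)$ for all $j\in J$. Thus $\lambda(x_j)\notin R(y_j)$ for some $j\notin J$. If $M^j$ is a matrix of minimum rank for $Z^j$, it follows that the matrix $\big(\prod_{j\notin J}M^j(y_j,x_j)\big)$ indexed by the caught words is triangular with nonzero diagonal entries. So at most $\prod_{j\notin J}\rk Z^j$ words are caught.

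Now fix $x$ and put $n=|J|$, $\alpha_j=\Pr(x_j\in L^j\setminus H^j)$ and $\beta_j=\Pr(x_j\in H^j)$. Then $\alpha_j+(q-1)\beta_j=\omega_j(x_j)$. Since $\binom nk^{-1}\ge(q-1)^{n-k}/S_q(n)$, we obtain
\[
\Pr(x\text{ is caught})=\sum_{\Lambda\subseteq J}\binom n{|\Lambda|}^{-1}\prod_{j\in\Lambda}\alpha_j\prod_{j\in J\setminus\Lambda}\beta_j\ \ge\ \frac1{S_q(n)}\prod_{j\in J}\omega_j(x_j).
\]
Summing over $x$ proves~\eqref{lym1}. The last claim follows from $S_q(n)(q-1)^{i-n}\le S_q(i)$.
\end{proof}

\subsection{Memoryless Capacity of the Diamond Network}

A function $g:\mA^2\to\mA$ defines two marked systems on $\mA^2$, both with labels $\lambda=g$. In the \textbf{row system}, the set attached to $(u,v)$ is the row set $g(u,\mA)$. In the \textbf{column system}, it is the column set $g(\mA,v)$. Every row set meets every column set, so a function that favors one system must harm the other. The next lemma, proved in Appendix~\ref{app}, makes this precise.

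\begin{lemma}\label{key}
Let $q\ge3$ and $g:\mA^2\to\mA$. There are admissible functions $\omega$ for the row system and $\omega'$ for the column system such that $\omega(z)\,\omega'(z)\ge1$ for all $z\in\mA^2$.
\end{lemma}

\begin{proposition}\label{two}
A code $C$ that is $1$-robust for $g_1,\dots,g_i:\mA^2\to\mA$ has at most $S_q(i)$ words.
\end{proposition}

\begin{proof}
The conditions for $(W,W')=(\emptyset,\{2\})$ and $(\emptyset,\{1\})$ say that $C$ is separated both for the row systems and for the column systems. If $q\ge3$, Lemmas~\ref{key} and~\ref{lym} and the inequality of arithmetic and geometric means give
\[
2|C|\le\sum_{x\in C}\Big(\prod_j\omega_j(x_j)+\prod_j\omega'_j(x_j)\Big)\le2S_q(i).
\]

Let $q=2$. If the row sets of $g_j$ have no common symbol, they are $\{0\}$ and $\{1\}$. Both column sets are then $\mA$, so the column system has rank $1$. Let $n_1$ be the number of such rounds. Let $n_2$ be the number of rounds whose column sets have no common symbol; in these rounds the row system has rank $1$. By symmetry we may assume $n_1\le n_2$. In the remaining $n_0$ rounds, the constant $1$ is a chain weight for the row system. Applying~\eqref{lym1} to the row systems, and using $S_2(n+2)\ge2S_2(n)$, we get
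\[
|C|\le S_2(n_0)\,2^{n_1}\le S_2(n_0+2n_1)\le S_2(i).\qedhere
\]
\end{proof}

\begin{theorem}\label{diamond}
For all $q\ge2$ and $i\ge1$,
\[
M_i(\mD,q)=\max_{0\le k\le i}\binom ik(q-1)^{i-k}.
\]
In particular, $\Cml(\mD,q)=1$.
\end{theorem}

\begin{proof}
For the lower bound, apply Proposition~\ref{construction} with $K=q$ at both nodes and use Lemma~\ref{reduction}(2). For the upper bound, apply Lemma~\ref{reduction}(1) to $V_2$ and use Proposition~\ref{two}.
\end{proof}

If $i<q$, then $\binom ik\le(q-1)^k$ for all $k$, so $M_i(\mD,q)=(q-1)^i$ and nothing is gained over the one-shot scheme. If $i\ge q$, the term $k=1$ is already larger than $(q-1)^i$. For fixed $q$, Stirling's formula gives $M_i(\mD,q)\sim q^{i+1}/\sqrt{2\pi(q-1)i}$. Compared with the $q^i-1$ messages of~\cite[Proposition~4.2]{CMRS25}, the lack of memory thus costs $\frac12\log_2i+O(1)$ bits over the whole transmission.

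\subsection{Memoryless Capacity of the Butterfly Network}

The network $\mB$ of~\cite[Figure~1]{CMRS25} has terminals $T_1,T_2$ and edges
\begin{gather*}
e_1,e_2:S\to V_1,\quad e_3,e_4:S\to V_2,\quad e_5:V_1\to T_1,\quad e_6:V_1\to V_3,\\
e_7:V_2\to V_3,\quad e_8:V_2\to T_2,\quad e_9:V_3\to V_4,\quad e_{10}:V_4\to T_1,\quad e_{11}:V_4\to T_2.
\end{gather*}
Here $t=1$, and $\mU=\{e_1,e_2,e_3,e_4,e_6,e_7,e_9\}$ is the set of dashed edges in that figure.

\begin{theorem}\label{butterfly}
For all $q\ge2$ and $i\ge1$, we have $M_i(\mB,q)=S_q(i)$.
\end{theorem}

\begin{proof}
Let the source repeat a word $c\in\Gamma_q(i)$. Each of $V_1,V_2$ sends on both outgoing edges the common value of its inputs if they agree, and $0$ otherwise. The node $V_3$ forwards the symbol on $e_6$ if it is nonzero, and the symbol on $e_7$ otherwise. The node $V_4$ forwards. The word on $e_5$ is $c$ with some entries possibly replaced by $0$. If it has the right number of zeros, it equals $c$. If not, the adversary is on $e_1$ or $e_2$, and then $e_{10}$ carries $c$. So $T_1$ decodes, and the same argument applies to $T_2$.

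Conversely, take an unambiguous scheme and let $g_j$ compute the symbol on $e_5$ from those on $e_1,e_2$ in round $j$. Suppose that the restrictions of the codewords to $e_1,e_2$ are not $1$-robust. Then there are codewords $x\ne y$ such that, when $y$ is sent, an attack on $e_1$ or $e_2$ produces on $e_5$ the word that $x$ produces without errors. Let $w$ be the word on $e_9$ under this attack. When $x$ is sent, the adversary can write $w$ on $e_9$, and $T_1$ receives the same sequence in both cases. This is a contradiction, so Proposition~\ref{two} applies.
\end{proof}

\section{Memoryless Capacity of Families of Networks}\label{sec:fam}

We now show that memory changes the limiting capacity of $\fE_t$ once $t\ge2$, and that $\fA_t$ meets a similar obstruction. The new feature is that $W$ and $W'$ can overlap. A node must then keep delivering information while one of its inputs is attacked, and must also make the attack visible.

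\subsection{Bounds for a Single Node}

\begin{proposition}\label{upper}
Let $m\ge3$ and $r=\lceil m/2\rceil$, and let $C$ be $(m-1)$-robust for $g_1,\dots,g_i:\mA^m\to\mA$. Then:
\begin{enumerate}
\item $|C|\le\lfloor(q+1)^2/4\rfloor^{i/2}$;
\item $\log_q|C|\le2(q-1)i/m$;
\item $|C|\le r\,(q/r^{1-\sigma})^i$, where $\sigma=\log(2r)/\log(qr)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Choose $b_j\in\mA$ so that $\ell_j:=|g_j(b_j,\mA^{m-1})|$ is as small as possible. Replace the first input by $b_j$ in every round $j$. By the condition for $W=W'=\{1\}$, the output sequence still determines the codeword, so $|C|\le\prod_j\ell_j$. By the condition for $W=\emptyset$ and $W'=\{2,\dots,m\}$, the code is separated for the marked systems with $\lambda=g_j$ and $R(z)=g_j(z_1,\mA^{m-1})$. Lemma~\ref{rank} gives $|C|\le\prod_j(q+1-\ell_j)$. Multiplying the two bounds proves (1).

For the other parts, let $0\le d\le m$ and define
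\[
L_d(x,j)=g_j(x_j;\{1,\dots,d\}),\qquad U_d(x,j)=g_j(x_j;\{d+1,\dots,m\}).
\]
The sets $L_d$ increase with $d$, the sets $U_d$ decrease, and all of them contain $g_j(x_j)$. Moreover, $L_d(x,j)$ always meets $U_d(y,j)$: consider the input whose first $d$ coordinates come from $y_j$ and whose other coordinates come from $x_j$. On the other hand, for $x\ne y$ and $d<m$, robustness provides a round $j$ with $L_d(x,j)\cap U_{d+1}(y,j)=\emptyset$. In this round we must have
\begin{equation}\label{pivot}
L_d(x,j)\ne L_{d+1}(x,j),\qquad U_d(y,j)\ne U_{d+1}(y,j),\qquad g_j(x_j)\ne g_j(y_j).
\end{equation}

(2) Let $I_d(x)$ be the set of rounds $j$ in which $L_d(x,j)\ne L_{d+1}(x,j)$ or $U_d(x,j)\ne U_{d+1}(x,j)$. For fixed $d<m$, the sets
\[
\{o\in\mA^i:o_j=g_j(x_j)\text{ for all }j\in I_d(x)\},\qquad x\in C,
\]
are pairwise disjoint by~\eqref{pivot}. Hence $\sum_xq^{-|I_d(x)|}\le1$. By convexity, $\log_q|C|$ is at most the average of $|I_d(x)|$ over $C$. A chain of nonempty subsets of $\mA$ has at most $q-1$ strict inclusions, so $\sum_{d<m}|I_d(x)|\le2(q-1)i$ for every $x$. Averaging over $d$ proves (2).

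(3) For $0\le d\le r-2$, let $B_d(x)=\{j:L_d(x,j)=L_{d+1}(x,j)\}$. By~\eqref{pivot}, a codeword $x$ is determined by $B_d(x)$ and the outputs $g_j(x_j)$ for $j\notin B_d(x)$. Therefore at most $(r-1)2^iq^{(1-\sigma)i}$ codewords satisfy $|B_d(x)|\ge\sigma i$ for some $d$.

Let $x$ be any other codeword, and let $k_j$ be the number of $d\in\{0,\dots,r-2\}$ with $j\notin B_d(x)$. Then $\sum_jk_j\ge(r-1)(1-\sigma)i$, and $|L_{r-1}(x,j)|\ge1+k_j\ge r^{k_j/(r-1)}$, where the last inequality holds by convexity. The box $\prod_jL_{r-1}(x,j)\subseteq\mA^i$ thus has at least $r^{(1-\sigma)i}$ elements. These boxes are pairwise disjoint, because $2(r-1)\le m-1$. We conclude that
\[
|C|\le(r-1)(2q^{1-\sigma})^i+(q/r^{1-\sigma})^i.
\]
The choice of $\sigma$ gives $2q^{1-\sigma}=q/r^{1-\sigma}$, which proves (3).
\end{proof}

Over the binary alphabet, Proposition~\ref{construction} gives only one codeword when $m\ge3$. Varying the function with the round gives a positive rate.

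\begin{proposition}\label{binary}
Let $q=2$ and fix $m\geq1$. There are $(m-1)$-robust codes for suitable $g_1,\dots,g_i:\mA^m\to\mA$ whose rate $\frac1i\log_2|C|$ tends to $1/\lceil m/2\rceil$ as $i\to\infty$. If $m\ge7$, the same holds with limit $2/m$.
\end{proposition}

\begin{proof}
We divide the rounds into a fixed number of blocks of equal length $\ell$, and ignore the boundedly many rounds left over.

For the first claim, use one block for each integer $0\le d<m/2$, and repeat the same word $c\in\Gamma_2(\ell)$ in every block. In block $d$, the node outputs $1$ exactly when at most $d$ of its inputs are $0$. Let $c\ne c'$ and $|W|+|W'|\le m-1$, with $d=|W|\le|W'|$. By~\eqref{anti}, block $d$ contains a round in which $c$ has a $1$ and $c'$ has a $0$. In this round the outputs under attacks on $W$ and $W'$ are $1$ and $0$, respectively.

For the second claim, use one block for each $2$-subset $P$ of $[m]$. In block $P$, the node outputs the product of the two inputs in $P$. Identify a subset of $\Gamma_2(\ell)$ of size at least $S_2(\ell)/2$ with a finite field of characteristic $2$. For large $\ell$, take a Reed--Solomon code of length $\binom m2$ and dimension $m-1$ over this field, and repeat one of its coordinates in each block. The rate tends to $(m-1)/\binom m2=2/m$.

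Let $|W|+|W'|\le m-1$ and $h=|W\cap W'|$. Call $P$ \emph{good} if it avoids $W\cap W'$ and contains a point outside $W\cup W'$. There are at least $h+1$ such points, so the number of good pairs is at least
\[
\binom{h+1}2+(h+1)(m-2h-1)=(h+1)\Big(m-1-\frac{3h}2\Big).
\]
This is a concave function of $h\in[0,(m-1)/2]$ with end values $m-1$ and $(m^2-1)/8$. For $m\ge7$ it is therefore at least $m-1$. Two distinct Reed--Solomon codewords agree in at most $m-2$ positions, so they differ in a good block $P$. Up to exchanging the roles of the two codewords and of $W,W'$, we have $P\cap W=\emptyset$ and $P\not\subseteq W'$. By~\eqref{anti}, this block contains a round in which the first codeword has a $1$ and the second has a $0$. The outputs in this round are $1$ and $0$, respectively.
\end{proof}

\subsection{Memoryless Capacity of Family $\fE_t$}

\begin{theorem}\label{E}
Let $t\ge2$ and $r=\lfloor t/2\rfloor+1$.
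\begin{enumerate}
\item For every $q\ge2$,
\[
\log_q\Big\lceil\frac qr\Big\rceil\le\Cml(\fE_t,q)\le\log_q\frac{q+1}2<1.
\]
In particular, $\Cml(\fE_t,q)=\log_q\frac{q+1}2$ if $t\in\{2,3\}$ and $q$ is odd.
\item For fixed $t$ and $q\to\infty$, we have $q^{\Cml(\fE_t,q)}=(1+o(1))\,q/r$.
\item We have $\Cml(\fE_t,2)=2/(t+1)$ for $t\notin\{2,4\}$. Moreover, $\Cml(\fE_2,2)=1/2$ and $1/3\le\Cml(\fE_4,2)\le2/5$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{reduction}(2), an unambiguous scheme is obtained by pairing the words of a $(t-1)$-robust code for $V_1$ with those of a $t$-robust code for $V_2$. Proposition~\ref{construction} applies at both nodes with $K=\lceil q/r\rceil$, which gives the lower bounds in (1) and (2). For $q=2$, the first part of Proposition~\ref{binary} gives rate at least $2/(t+1)$ at $V_1$ and rate $1/r$ at $V_2$. These are the lower bounds in (3) for odd $t$ and for $t\in\{2,4\}$. For even $t\ge6$, use the second part of that proposition at $V_2$.

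For the upper bounds, Lemma~\ref{reduction}(1) lets us apply Proposition~\ref{upper} to $V_2$ with $m=t+1$. Its first part gives (1) and $\Cml(\fE_2,2)\le1/2$. Its second part gives $\Cml(\fE_t,2)\le2/(t+1)$. Its third part gives (2), since $\sigma\to0$ as $q\to\infty$.
\end{proof}

For comparison, let $\alpha\in\{0,1\}$ be the parity of $t$. By~\cite[Theorem~3.8]{HKKR}, the largest one-shot code for $\fE_t$ has size $\lfloor(q-\alpha)/r\rfloor$ whenever this number is positive. Nodes that process whole blocks work over an alphabet of size $q^i$, so they lose the factor $r$ only once. Theorem~\ref{E}(2) says that, over large alphabets, memoryless nodes lose it in every round.

Very little memory is needed to avoid this. A \textbf{node with $s$ states} computes its output and its next state from the round number, its current inputs and its current state, which takes at most $s$ values. Such a node introduces no delay.

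\begin{proposition}\label{counter}
Let $r=\lfloor t/2\rfloor+1$ and $i>\lceil\log_qr\rceil$. If both nodes of $\fE_t$ have $r$ states, then $S_q(i-\lceil\log_qr\rceil)$ messages can be sent unambiguously in $i$ rounds. In particular, the rate tends to $1$.
\end{proposition}

\begin{proof}
Let $n=i-\lceil\log_qr\rceil$. In the first $n$ rounds the source repeats a word $c\in\Gamma_q(n)$. A node with $m\in\{t,t+1\}$ inputs starts in state $0$. If a symbol $b$ occupies exactly $m-h$ inputs with $h<m/2$, the node outputs $b$ and replaces its state by the maximum of that state and $h$. Otherwise it outputs $0$ and keeps its state. The state always lies in $\{0,\dots,r-1\}$, and the node transmits it in the last $\lceil\log_qr\rceil$ rounds.

Let $c\ne c'$ and $|W|+|W'|\le m-1$, with $d=|W|\le|W'|$. If $c$ is sent and $W$ is attacked, the node outputs $c$ followed by a state that is at most $d$. Suppose that the node also outputs $c$ when $c'$ is sent and $W'$ is attacked. In the round given by~\eqref{anti}, the nonzero symbol $c_j$ holds the majority while at least $d+1$ inputs differ from it. The final state is then at least $d+1$. So the two output sequences differ, and the counting argument of Lemma~\ref{reduction}(2) finishes the proof.
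\end{proof}

For $t\in\{2,3\}$, one bit of memory per node thus achieves limiting capacity $1$, and memoryless nodes do not. The same tools identify the responsible nodes in a wider class of networks.

\begin{corollary}\label{dich}
Let $\mN$ be a simple $2$-level network with $2t+1$ source edges and $t$ attacked edges, in which every intermediate node has indegree at most $t+1$. Let $q\ge\max\{2,\lfloor t/2\rfloor\}$. Then $\Cml(\mN,q)=1$ if and only if no intermediate node has indegree at least $3$ and outdegree $1$.
\end{corollary}

\begin{proof}
If such a node exists, Lemma~\ref{reduction}(1) and Proposition~\ref{upper}(1) give $\Cml<1$. Otherwise each node has either indegree $m\le2$, or at least $q^2$ outputs and $\lceil m/2\rceil\le q+1$. In both cases Proposition~\ref{construction} applies with $K=q$, and Lemma~\ref{reduction}(2) gives $\Cml\ge1$. Finally, two codewords must differ on each of the $2t+1$ source edges, so $\Cml\le1$.
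\end{proof}

\subsection{An Upper Bound for Family $\fA_t$}

The lower bound on the $i$-shot capacity of $\fA_t$ stated in~\cite[Corollary~5.9]{CMRS25} tends to $t$. Memoryless nodes cannot reach this value when $t\ge2$.

\begin{theorem}\label{A}
For all $t\ge2$, $q\ge2$ and $i\ge1$, we have $M_i(\fA_t,q)\le\big(q^t(q^t-1)\big)^{i/2}$. In particular, $\Cml(\fA_t,q)<t$.
\end{theorem}

\begin{proof}
Put $Q=q^t$. By Lemma~\ref{reduction}(1), it suffices to bound a code $C$ that is $t$-robust for functions $g_j:\mA^{2t}\to\mA^t$. Let $J$ be the set of rounds $j$ for which $g_j(b,\mA^{2t-1})\ne\mA^t$ for some $b\in\mA$. As in Proposition~\ref{upper}(1), the condition for $W=W'=\{1\}$ gives $|C|\le(Q-1)^{|J|}Q^{i-|J|}$.

The code is also separated for the marked systems with $\lambda=g_j$ and $R(z)=g_j(z_1,\dots,z_t,\mA^t)$, each of which has rank at most $Q$. For $j\notin J$, consider the marked system given by
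\[
\lambda^*(z)=(z_1,\dots,z_t),\qquad R^*(z)=\{p\in\mA^t:g_j(z)\in g_j(p,\mA^t)\}.
\]
We have $\lambda(z)\in R(w)$ if and only if $\lambda^*(w)\in R^*(z)$. Transposing matrices shows that the two systems have the same rank. Since $j\notin J$, the set $R^*(z)$ contains a vector with any prescribed first coordinate. So this rank is at most $Q-1$ by Lemma~\ref{rank}(1). It follows that $|C|\le Q^{|J|}(Q-1)^{i-|J|}$, and we multiply the two bounds.
\end{proof}

\section{Conclusion}\label{sec:concl}

Against a static adversary, repeated use alone brings the Diamond and Butterfly Networks to the cut-set bound in the limit. For $\fE_t$ and $\fA_t$ with $t\ge2$, it does not. Table~\ref{tab} collects the results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Network & Cut-set bound & $\Cml$ & Theorem\\\hline
$\mD$ and $\mB$ & $1$ & $1$ & \ref{diamond}, \ref{butterfly}\\\hline
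$\fE_2$ and $\fE_3$, $q$ odd & $1$ & $\log_q\frac{q+1}{2}$ & \ref{E}\\\hline
$\fE_2$, $q=2$ & $1$ & $1/2$ & \ref{E}\\\hline
$\fE_t$, $q=2$, $t=3$ or $t\ge5$ & $1$ & $2/(t+1)$ & \ref{E}\\\hline
$\fE_t$, $t\ge2$ fixed, $q\to\infty$ & $1$ & $1-(1+o(1))\log_q(\lfloor t/2\rfloor+1)$ & \ref{E}\\\hline
$\fA_t$, $t\ge2$ & $t$ & $<t$ & \ref{A}\\\hline
\end{tabular}
\caption{Limiting capacity with memoryless nodes and a static adversary.}\label{tab}
\end{table}

We have not determined $\Cml(\fE_t,q)$ for all parameters, the only missing binary case being $t=4$. For $\fA_t$ we have only an upper bound. We also do not know whether $\fE_t$ needs all $\lfloor t/2\rfloor+1$ states when $t\ge4$. Finally, it is open whether memoryless nodes approach the cut-set bound $s$ on $\mathfrak B_s=([1,s+1],[1,s])$, with one attacked edge, when $s\ge2$.

\appendix
\section{Proof of Lemma~\ref{key}}\label{app}

Recall that $q\ge3$, so $\eps\le1/2$, and note that $(q-2)\eps=1-\eps$. Write $Z_b=g^{-1}(b)$. A \emph{row} is a subset $\{u\}\times\mA$ of $\mA^2$, and its row set is its image under $g$. Let $\rho$ and $\kappa$ be the smallest sizes of a row set and a column set. By symmetry we may assume $\rho\le\kappa$.

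If $\rho+\kappa\ge4$, Lemma~\ref{rank}(1) bounds the product of the two ranks by $(q-\rho+1)(q-\kappa+1)\le(q-1)^2$, so the constant admissible functions work. Otherwise $\rho=1$. Let $\{\star\}$ be a row set. Then every column set contains $\star$. If $\kappa=1$, then $\{\star\}$ is also a column set, so every row set contains $\star$, and we take $\omega=\omega'=1$.

It remains to treat $\kappa=2$. Let $\{\star,c\}$ be a column set. Every row set contains $\star$ or $c$. In particular, the only possible row sets of size one are $\{\star\}$ and $\{c\}$.

\paragraph{Case 1: $\{c\}$ is a row set.}
Every column set contains both $\star$ and $c$. In the column system, give mass $1$ to $(Z_\star\cup Z_c,\emptyset)$ and to each $(Z_b,Z_\star\cup Z_c)$ with $b\notin\{\star,c\}$. The resulting chain weight $\omega'$ equals $2-\eps$ on $Z_\star\cup Z_c$ and $1$ elsewhere.

In the row system, set aside one row with row set $\{\star\}$ and one with row set $\{c\}$. For each of the other $q-2$ rows $P$, choose $b\in\{\star,c\}$ in its row set and give mass $1$ to $(P,Z_b)$. Suppose that $b$ is chosen $n_b$ times. For $b\in\{\star,c\}$, give mass $1-\eps/2-\eps n_b\ge0$ to $(Z_b,\emptyset)$. The last two masses have sum $1$, so the total mass is $q-1$. The resulting weight $\omega$ is at least $1-\eps/2$ on $Z_\star\cup Z_c$ and at least $1$ elsewhere. Since $(2-\eps)(1-\eps/2)\ge9/8$, we are done.

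\paragraph{Case 2: $\{\star\}$ is the only row set of size one.}
For $b\ne\star$, let $H_b$ consist of $Z_b$ and those elements of $Z_\star$ whose column set contains $b$. Each $(H_b,Z_\star)$ is a step in the column system; give it mass $1$. Since $\kappa=2$, every element of $Z_\star$ lies in some $H_b$. Thus $\omega'\ge2-\eps$ on $Z_\star$ and $\omega'=1$ elsewhere. It suffices to find an admissible $\omega$ for the row system with
\begin{equation}\label{goal}
\omega\ge1\text{ outside }Z_\star,\qquad\omega\ge\frac1{2-\eps}\text{ on }Z_\star.
\end{equation}

If the row system has rank at most $q-1$, the constant admissible function works. Otherwise, by Lemma~\ref{rank}(2), every nonempty subset of $\mA$ is met in exactly one point by some row set. Apply this to $\mA$, remove the point found, and repeat. We obtain an ordering $o_1,\dots,o_q$ of $\mA$ and rows $P_1,\dots,P_q$ with
\[
o_k\in g(P_k)\subseteq\{o_1,\dots,o_k\}.
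\]
These rows are distinct, so they partition $\mA^2$. We have $o_1=\star$ and $c=o_p$ for some $p\ge2$. The set $g(P_p)$ has at least two elements, so it contains a symbol $b\in\{o_1,\dots,o_{p-1}\}$. For $k<p$, the set $g(P_k)$ does not contain $c$, and therefore contains $\star$. Put
\[
\xi=\eps\,|\{k>p:c\in g(P_k)\}|\in[0,1),\qquad
\delta=\begin{cases}0&\text{if }b=\star,\\ \eps(1-\xi)&\text{if }b\ne\star.\end{cases}
\]
Define $\omega$ by the following steps.
\begin{enumerate}
\item[(a)] For each $k>p$, the step $(P_k,Z_c)$ if $c\in g(P_k)$, and $(P_k,Z_\star)$ otherwise, with mass $1$.
\item[(b)] The step $(P_p,Z_b)$, with mass $1-\xi$.
\item[(c)] For each $1<l<p$, the step $(Z_{o_l},\emptyset)$, with mass $\xi$.
\item[(d)] For each $1<l<p$, the step $\big(Z_{o_l}\cap(P_1\cup\dots\cup P_{p-1}),\,Z_\star\big)$, with mass $1-\xi$ if $o_l\ne b$ and mass $1-\xi-\delta$ if $o_l=b$.
\item[(e)] The step $(Z_\star,\emptyset)$, with mass $\xi+\delta$.
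\end{enumerate}
The total mass is $(q-p)+(1-\xi)+(p-2-\delta)+(\xi+\delta)=q-1$.

Let $z\in P_k$ have a label other than $\star$. If $k>p$, it receives weight $1$ from (a). If $k=p$, it receives $1-\xi$ from (b), and a further $\xi$ from (a) if its label is $c$, or from (c) otherwise. If $k<p$ and its label is not $b$, it receives $1$ from (c) and (d). If $k<p$ and its label is $b$, it receives $1-\delta$ from (c) and (d), and $\delta$ from (b). This proves the first part of~\eqref{goal}.

Now let $z\in Z_\star$. It receives $\xi+\delta$ from (e) and, if $b=\star$, at least $\eps(1-\xi)$ from (b). Together these give at least $\xi+\eps(1-\xi)$. Exactly $q-2-\xi/\eps$ steps in (a) and (d) were given $Z_\star$ as second component. Each has mass at least $1-\xi$, except that one may fall short by $\delta$. Hence
\[
\omega(z)\ge\xi+\eps(1-\xi)+(1-\xi)(1-\eps-\xi)-\eps\delta=\xi+(1-\xi)^2-\eps\delta.
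\]
Note that $\xi+(1-\xi)^2\ge3/4$. If $q\ge4$, then $\omega(z)\ge\frac34-\frac19>\frac35\ge\frac1{2-\eps}$. If $q=3$, then $\frac1{2-\eps}=\frac23$, and there are two possibilities. Either $b=\star$, so that $\delta=0$ and $\omega(z)\ge\frac34$. Or $b\ne\star$, so that $p=3$, $\xi=0$ and $\omega(z)\ge1-\frac14$. This proves~\eqref{goal}. \qed

\end{document}
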